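# K+1 LOW-PASS SAMPLES FOR K REAL DIRACS: THE EXACT COUNT IN CHIRPED SAFT DOMAINS FOR LARGE K

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-rate-of-innovation (FRI) theory recovers $K$ Dirac impulses from $2K+1$ equidistant low-pass samples, and Bhandari and Eldar carried this count over to the Special Affine Fourier Transform (SAFT). We show that for real weights the optimal count depends on the transform. We assume a known transform, the ideal (non-periodized) low-pass kernel, noiseless data, and impulses in a known interval covered by the samples. If the transform has a chirp, as the Fresnel and proper fractional Fourier transforms do, then exactly $K+1$ complex samples are necessary and sufficient for every $K$ above an explicit threshold. The Fourier transform needs $2K$. In the same regime, $K+2$ samples single out a positive stream among all nonnegative measures. Two constructions mark the limits of this saving. It disappears once the phase of the kernel varies by $2\pi K$ over the interval. For a fixed interval and a fixed transform with real parameters, any constant-factor saving is exponentially ill-conditioned.

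***Index Terms***— Finite rate of innovation, special affine Fourier transform, sample complexity, rational interpolation, Painlevé IV.

**Table 1:** Least number of low-pass samples for $K$ real Diracs in a fixed interval (Theorem 1)

| SAFT parameters ($b\ne0$) | Examples | Least number |
|---|---|---|
| $\operatorname{Re}\frac ab=\operatorname{Re}\frac pb=0$ | Fourier, Laplace, Gauss–Weierstrass | $2K$, for all $K$ |
| $\operatorname{Re}\frac ab=0\ne\operatorname{Re}\frac pb$ | Offset Fourier with real $p\neq0$ | $K$, for large $K$ |
| $\operatorname{Re}\frac ab\neq0$ (chirp) | Fresnel, fractional Fourier with $\cot\theta\ne0$, real linear canonical with $a\ne0$ | $K+1$, for large $K$ |

## 1. INTRODUCTION

Shannon's theorem ties the number of samples to bandwidth. FRI theory, introduced by Vetterli, Marziliano and Blu [1], ties it to the number of unknowns. Its basic signal is the stream

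$$s(t)=\sum\nolimits_{k=0}^{K-1}\mu_k\,\delta(t-t_k),\qquad t_k\in[0,T]. \tag{1}$$

With real weights this signal has $2K$ real unknowns, and about $2K$ real low-pass samples determine it.

Bhandari and Marziliano [2] extended the result to the fractional Fourier domain. Bhandari and Eldar [3, 4] extended it to the whole SAFT family and observed that the sampling condition is the same for every member. SAFT samples, however, are complex. Their $2K+1$ samples therefore spend $4K+2$ real numbers on $2K$ real unknowns. This raises two questions.

**Q. 1** Can every real stream be determined from fewer SAFT samples?

**Q. 2** If so, where does the improvement stop?

The guarantees in [2–4] do not exploit real weights. Neither does the time-domain method of Pavlíček and Bhandari [5], which handles non-periodized sinc kernels. For complex weights, $2K$ samples are necessary. For real weights, counting unknowns as in Michaeli and Eldar [6] gives only the lower bound $K$. Conjugate symmetry of the spectrum does not close this gap, because the chirp destroys the symmetry.

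Our problem turns out to concern the number of points at which a rational function can agree with $e^{2\jmath P}$, where $P$ is a polynomial. For linear $P$ this is rational interpolation of the exponential. It was studied by Wielonsky [7], who proved a complex Rolle theorem in that setting, and by Claeys and Wielonsky [8]. The second row of Table 1 can be deduced from the error asymptotics in [8, Theorem 1.1], and we include it only to complete the classification. Our contribution is the chirp case, where $P$ is quadratic and the count is different.

In this paper we prove that $K+1$ samples suffice in any chirped SAFT domain once $K$ is large, so that the sampling rate and bandwidth of [3] can be halved. We also prove that $K$ samples do not suffice for large $K$, even for positive weights, although they supply as many real numbers as there are unknowns. The upper bound rests on a level-curve argument. The lower bound rests on a blow-up argument for a Painlevé IV equation.

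## 2. LOW-PASS SAMPLING IN THE SAFT DOMAIN

Only the SAFT parameters $a$, $b\neq0$ and $p$ affect the problem, and they may be complex. Let $\Delta>0$ be the sampling step. Following [3], put

$$\mathcal Q(t)=\frac{at^2+2pt}{2b},\qquad \varphi_{\mathsf{LP}}(t)=\Delta^{-1}e^{-\jmath\mathcal Q(t)}\operatorname{sinc}(t/\Delta),$$

where $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. The SAFT convolution of $s$ with $\varphi_{\mathsf{LP}}$ is

$$y=K_be^{-\jmath at^2/2b}\big(se^{\jmath at^2/2b}*\varphi_{\mathsf{LP}}e^{\jmath at^2/2b}\big),$$

with a known constant $K_b\ne0$. Its samples are

$$y(n\Delta)=\frac{K_b}{\Delta}e^{-\jmath\mathcal Q(n\Delta)}\int e^{\jmath\mathcal Q(t)}\operatorname{sinc}\Big(\frac t\Delta-n\Big)\,ds(t),\qquad 0\le n<N. \tag{2}$$

This is the model stated in [3, Theorem 1]. We assume throughout that $T<N\Delta$, which follows from the condition $N\ge T/\Delta+1$ imposed there.

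Let $N(K)$ be the least $N\ge1$ for which (2) distinguishes all streams (1) with real weights. Zero weights are allowed. We will see that $N(K)$ does not depend on the choice of $\Delta>T/N$.

Substitute $t=T(x+1)/2$, so that $x\in[-1,1]$, and write

$$P(x)=\operatorname{Re}\big(\mathcal Q(t)-\mathcal Q(T/2)\big)=\alpha x^2+\beta x,$$

$$\alpha=\frac{T^2}{8}\operatorname{Re}\frac ab,\qquad \beta=\frac{T^2}{4}\operatorname{Re}\frac ab+\frac T2\operatorname{Re}\frac pb .$$

The *phase variation* is

$$\Theta=\int_{-1}^1|P'(x)|\,dx\ \ge\ 2\max\{|\alpha|,|\beta|\}. \tag{3}$$

### 2.1. Samples as Moments

**Lemma 1.** *There is a continuous function $w>0$ on $[-1,1]$ such that, for every finite measure $s$, the samples (2) and the moments*

$$\int x^l e^{\jmath P(x)}w(x)\,ds,\qquad 0\le l<N, \tag{4}$$

*are related by a fixed invertible linear map.*

*Proof.* The function $w_0(u)=\sin(\pi u)\big/\big(\pi\prod_{l=0}^{N-1}(u-l)\big)$ is real, continuous and free of zeros on $(-1,N)$. Moreover,

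$$\operatorname{sinc}(u-n)=(-1)^nw_0(u)\prod\nolimits_{l\ne n}(u-l).$$

The $N$ products on the right form a basis of the polynomials of degree less than $N$. Take $w=|w_0(t/\Delta)|\,e^{-\operatorname{Im}\mathcal Q(t)}$. ∎

This rational structure of sinc samples is also used in [1, 5].

### 2.2. Ambiguities as Zeros

For $r\in\mathbb C[z]$, let $r^*$ be the polynomial with conjugated coefficients, and put

$$F_r=re^{-\jmath P}-r^*e^{\jmath P}.$$

On the real line, $F_r=2\jmath\operatorname{Im}(re^{-\jmath P})$.

**Lemma 2.** *Any $N\ge2K$ samples suffice. A number $N<2K$ of samples fails if and only if there is $r\ne0$ with $\deg r\le2K-N-1$ such that $F_r$ has $2K$ distinct zeros $x_k$ in $[-1,1]$. If the real numbers $r(x_k)e^{-\jmath P(x_k)}$ are nonzero and of one sign, then two streams of $K$ positive impulses have the same samples.*

*Proof.* Differences of two streams are exactly the real measures carried by $2K$ points $x_1<\dots<x_{2K}$. By Lemma 1, failure means that for some such points and some real vector $\nu\ne0$,

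$$\sum\nolimits_k\nu_ke^{\jmath P(x_k)}x_k^l=0,\qquad 0\le l<N.$$

For $N\ge2K$, the Vandermonde matrix $[x_k^l]$ has trivial kernel.

For $N<2K$, let $\Pi(x)=\prod_k(x-x_k)$. Lagrange interpolation gives $\sum_kg(x_k)/\Pi'(x_k)=0$ whenever $\deg g\le2K-2$. Comparing dimensions, the kernel consists of the vectors $(r(x_k)/\Pi'(x_k))_k$ with $\deg r\le2K-N-1$. Hence

$$\nu_k=r(x_k)e^{-\jmath P(x_k)}/\Pi'(x_k),$$

and this is real exactly when $F_r(x_k)=0$. Also, $\nu\neq0$ exactly when $r\ne0$.

The signs of $\Pi'(x_k)$ alternate. Under the last hypothesis, $\nu$ therefore has $K$ positive and $K$ negative entries. ∎

When $P$ is nonconstant and $r\neq0$, we will use

$$f=\frac r{r^*}e^{-2\jmath P},\qquad W_r=r'r^*-r(r^*)'-2\jmath P'rr^*.$$

The last term of $W_r$ has the highest degree. Thus $W_r\ne0$ and

$$\deg W_r=2\deg r+\deg P-1. \tag{5}$$

Direct calculation gives

$$f-1=\frac{e^{-\jmath P}F_r}{r^*},\qquad f'=\frac{e^{-2\jmath P}W_r}{(r^*)^2}, \tag{6}$$

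$$W_r=e^{\jmath P}\big[(F_r'-\jmath P'F_r)\,r^*-F_r\,(r^*)'\big]. \tag{7}$$

In particular, $F_r\not\equiv0$.

## 3. SAMPLING REAL FRI SIGNALS IN THE SAFT DOMAIN

Lemma 2 reduces both questions to counting zeros of $F_r$. We first bound their number, and then show that a chirp attains the bound.

### 3.1. An Upper Bound on the Number of Zeros

**Proposition 1.** *Let $P$ be nonconstant, and let $m\ge0$ be an integer with $m+2\ge1000\,\Theta$. If $r\ne0$ and $\deg r\le m$, then $F_r$ has at most $2m+\deg P$ zeros in $[-1,1]$, counted with multiplicity.*

*Proof.* Suppose that there are at least $M=2m+\deg P+1$ zeros.

*Step 1: $f$ is close to $1$ on a circle around the interval.* Write $r=A\prod_i(z-z_i)$ and $h_i=|z_i|$. On $|z|=32$,

$$|F_r|\le2|A|\,e^{1024|\alpha|+32|\beta|}\prod\nolimits_i(32+h_i).$$

Let $1\le\rho\le5$. For $x\in[-1,1]$, the Blaschke factor $32(z-x)/(32^2-xz)$ has modulus $1$ on $|z|=32$ and modulus at most $(\rho+1)/32$ on $|z|=\rho$. Divide $F_r$ by the factors belonging to $M$ of its zeros and apply the maximum principle.

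On $|z|=\rho$ we also have $|r^*|\ge|A|\prod_i|\rho-h_i|$ and $|e^{-\jmath P}|\le e^{25|\alpha|+5|\beta|}$. By (3) and (6),

$$\max_{|z|=\rho}|f-1|\le2e^{543\Theta}\Big(\frac{\rho+1}{32}\Big)^M\prod_i\frac{32+h_i}{|\rho-h_i|}. \tag{8}$$

We average the logarithm of the right side over $\rho=3+2\cos\phi$, with $\phi$ uniform on $(0,\pi)$. By concavity, the mean of $\log(\rho+1)$ is at most $\log4$. By Jensen's formula, the mean of $\log|\rho-h|$ is $0$ if $|h-3|\le2$, and otherwise equals

$$\log\frac{|h-3|+\sqrt{(h-3)^2-4}}2 .$$

This mean is at least $\log\frac{32+h}{37}$ for all $h\ge0$. Indeed, it is nonnegative for $h\le5$, and it is at least $\log\frac{h-3}2\ge\log\frac{32+h}{37}$ for $h>5$.

Hence, for some $\rho\in(1,5)$, the right side of (8) is at most

$$2e^{543\Theta}\,8^{-M}37^m\le\frac1{32}\,e^{0.543(m+2)}\Big(\frac{37}{64}\Big)^m<\frac1{10},$$

where we used $\log(64/37)>0.547$.

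*Step 2: the circle lies inside a closed level curve.* Choose $\varepsilon\in(\frac1{10},\frac12)$ so that the set $\{|f-1|=\varepsilon\}$ avoids the finitely many zeros of $W_rr^*$. Let $U$ be the component of $\{|f-1|<\varepsilon\}$ that contains the circle $|z|=\rho$. We claim that $U$ is bounded.

Take $R$ larger than $5$ and than every $h_i$. Since $r$ and $r^*$ have equal degrees, $r/r^*$ has a bounded continuous logarithm $\ell$ on $|z|\ge R$. The principal logarithm $\operatorname{Log}f$ is bounded and continuous on $U$.

Any $z\in U$ with $|z|>R$ can be joined to the circle of radius $R$ by a path in $U\cap\{|z|\ge R\}$. Along this path, $\operatorname{Log}f-\ell+2\jmath P$ is continuous with values in $2\pi\jmath\mathbb Z$, so it is constant. Therefore $|P(z)|$ is bounded independently of $z$. As $P$ is nonconstant, the claim follows.

Since $f'\neq0$ on $\partial U$, this boundary consists of finitely many disjoint smooth Jordan curves. The outer one, $\Gamma$, encloses the disc $|z|\le\rho$ and hence $[-1,1]$.

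*Step 3: counting inside $\Gamma$.* We adapt the argument of Macdonald's classical level-curve theorem [9, Ch. III]. Parametrize $\Gamma$ counterclockwise by arc length. Since $|f-1|$ is constant on $\Gamma$, the quantity $\dot z\,f'/(f-1)$ is purely imaginary. It never vanishes, so its argument is constant. The tangent $\dot z$ turns once. Consequently

$$\frac{f'}{f-1}=\frac{e^{-\jmath P}W_r}{r^*F_r}$$

has winding number $-1$ along $\Gamma$. Let $Z(\cdot)$ count zeros inside $\Gamma$. The argument principle and (5) give

$$Z(F_r)=Z(W_r)-Z(r^*)+1\le2m+\deg P<M,$$

a contradiction. ∎

### 3.2. A Chirp Forces One Extra Zero

For $\deg r\le K-1$, the functions $F_r$ form a real space of dimension $2K$, so $2K-1$ zeros can be prescribed. To find one more, we use the following result of Okamoto's theory, in the form given by Forrester and Witte [10, Propositions 4 and 8].

**Fact.** *Let $H_l(z)=(-1)^le^{z^2}(d/dz)^le^{-z^2}$ be the Hermite polynomials, and let $\tau_K=\det[H_{K+i+l}]_{i,l=0}^{K-1}$. Then $\sigma=\tau_K'/\tau_K$ satisfies the Painlevé IV equation*

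$$(\sigma'')^2-4(z\sigma'-\sigma)^2+4\sigma'(\sigma'-2K)(\sigma'+2K)=0. \tag{9}$$

The $\tau_K$ are generalized Hermite polynomials, whose roots have been studied asymptotically, for instance in [11]. We need an explicit statement about roots on one line, which we derive directly from (9).

**Proposition 2.** *Let $\alpha\ne0$ and*

$$K\ge\frac{\max\{5,\ 2(2|\alpha|+|\beta|)^2\}}{|\alpha|}. \tag{10}$$

*Then there is $r\ne0$ with $\deg r\le K-1$ such that $F_r$ has $2K$ distinct zeros in $(-1,1)$, at which the values of $re^{-\jmath P}$ are nonzero and of one sign.*

*Proof.* Replacing $(P,r)$ by $(-P,r^*)$ if needed, assume $\alpha>0$. Put $\xi=\sqrt{2\alpha}\,\big(x+\beta/(2\alpha)\big)$. After absorbing a constant phase into $r$, we have $P=\xi^2/2$. By (10), the interval $(-1,1)$ becomes an open interval $J$ with

$$|J|\ge\sqrt{40/K}>2\pi/\sqrt K,\qquad |\xi|\le\sqrt K/2\ \text{ on }J. \tag{11}$$

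*Step 1: the Wronskian.* The functions $F_r/2\jmath$ with $\deg r<K$ form a real space $V$ with basis $\xi^l\cos(\xi^2/2)$, $\xi^l\sin(\xi^2/2)$, $0\le l<K$. Let $D(\xi)$ be the Wronskian of this basis. It is real on the real line.

Put $g=e^{-\jmath\xi^2}$ and $\zeta=e^{\jmath\pi/4}$, so that $g^{(l)}=(-\zeta)^lH_l(\zeta\xi)\,g$. Another basis of the complex span of $V$ is

$$e^{\jmath\xi^2/2}\cdot\big(1,\xi,\dots,\xi^{K-1},\,g,g',\dots,g^{(K-1)}\big).$$

The Wronskian matrix of the bracketed functions is block triangular. Thus, with nonzero constants $C$ and $C'$,

$$D(\xi)=Ce^{\jmath K\xi^2}\det[g^{(K+i+l)}]_{i,l=0}^{K-1}=C'\,\tau_K(\zeta\xi).$$

The middle determinant is the Wronskian of $g^{(K)},\dots,g^{(2K-1)}$. So $\tau_K$ is a nonzero multiple of the Wronskian of $H_K,\dots,H_{2K-1}$, and $D$ is a polynomial of degree $K^2$.

*Step 2: $D$ changes sign in $J$.* Define the real rational functions

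$$S=D'/D,\qquad u=-S',\qquad v=\xi S'-S.$$

At $z=\zeta\xi$ we have $\sigma'=\jmath u$, $(\sigma'')^2=\jmath(u')^2$ and $(z\sigma'-\sigma)^2=-\jmath v^2$. Equation (9) becomes

$$(u')^2+4v^2=4u(u^2+4K^2). \tag{12}$$

Since $D$ is nonconstant, so is $u$. Differentiating (12), using $v'=-\xi u'$, and dividing by $2u'$ gives

$$u''=6u^2+8K^2+4\xi v. \tag{13}$$

Suppose that $D$ has no zero in $J$. Then $u$ is finite on $J$, and (12) gives $u\ge0$. With $X=u^2+4K^2\ge4Ku$, it also gives $v^2\le uX\le X^2/(4K)$. By (11), $|4\xi v|\le X$. Hence $Y=u+K\ge K$ satisfies

$$Y''\ge5u^2+4K^2\ge\tfrac32Y^2\quad\text{on }J.$$

Let $Y_0$ be the value of $Y$ at the midpoint of $J$. Move from there in a direction in which the derivative of $Y$ is nonnegative. Then $Y$ increases, and $(Y')^2\ge Y^3-Y_0^3$. The distance covered is therefore at most

$$\int_{Y_0}^\infty\frac{dY}{\sqrt{Y^3-Y_0^3}}\le\int_{Y_0}^\infty\frac{dY}{Y\sqrt{Y-Y_0}}=\frac\pi{\sqrt{Y_0}}\le\frac\pi{\sqrt K}.$$

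This is less than $|J|/2$, a contradiction. So $D(\xi_0)=0$ for some $\xi_0\in J$.

If this zero has multiplicity $k$, then $u\sim k(\xi-\xi_0)^{-2}$ and $v=O((\xi-\xi_0)^{-2})$. The leading terms of (12) give $4k^2=4k^3$. Thus $k=1$, and $D$ changes sign at $\xi_0$.

*Step 3: distinct zeros.* Let $\psi_1,\dots,\psi_{2K}$ be the real basis of $V$. As all the $\xi_k$ tend to $\xi$, the quotient

$$\det[\psi_i(\xi_k)]\Big/\prod\nolimits_{k<l}(\xi_l-\xi_k)$$

tends to a fixed positive multiple of $D(\xi)$. For every small $\eta>0$, the determinant therefore takes both signs on the convex set of increasing $2K$-tuples in $(\xi_0-\eta,\xi_0+\eta)$. It must vanish at one of them. This gives $r_\eta\ne0$ such that $F_{r_\eta}$ has $2K$ distinct zeros within $\eta$ of $\xi_0$.

*Step 4: signs.* Scale $r_\eta$ by a positive number so that its coefficient vector has norm one. Pass to a subsequence with $r_\eta\to r_0\ne0$ as $\eta\to0$. By Rolle's theorem, $F_{r_0}$ vanishes to order at least $2K$ at $\xi_0$.

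Suppose that $r_0=(\xi-\xi_0)r_1$. Then $F_{r_1}$ vanishes to order at least $2K-1$ at $\xi_0$, and by (7), $W_{r_1}$ vanishes to order at least $2K-2$. But by (5), $W_{r_1}$ is nonzero and has degree at most $2K-3$. Hence $r_0(\xi_0)\neq0$.

For small $\eta$ in the subsequence, the real values of $r_\eta e^{-\jmath P}$ at the $2K$ zeros are thus all close to one nonzero number. They are nonzero and of one sign. ∎

### 3.3. The Exact Number of Samples

We can now state the main result.

**Theorem 1 (Optimal Sampling of Real FRI Signals).** *Consider real streams (1) and the samples (2), with known parameters and $T<N\Delta$.*

1. *If $\alpha=\beta=0$, then $N(K)=2K$.*
2. *If $\alpha=0\ne\beta$ and $K\ge1000\,\Theta$, then $N(K)=K$.*
3. *If $\alpha\ne0$ and $K\ge1000\,\Theta$, then $K\le N(K)\le K+1$. If (10) also holds, then*
$$\boxed{N(K)=K+1.}$$

*The same statements hold if all $K$ weights are known to be positive.*

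*Proof.* We prove the upper bounds for real weights and the lower bounds for positive weights.

Positive streams with distinct interior locations are parametrized by an open subset of $\mathbb R^{2K}$. By invariance of domain, this set has no continuous injection into $\mathbb C^N$ when $N<K$. So at least $K$ samples are always needed.

In case 1, $F_1\equiv0$. Lemma 2 with $r=1$ shows that every $N<2K$ fails, while $2K$ samples suffice.

In case 2, take $N=K$. By Proposition 1 with $m=K-1$, each $F_r$ in Lemma 2 has at most $2K-1$ zeros. So $K$ samples suffice.

In case 3, take $N=K+1$. If $K=1$, then $N=2K$ and this suffices. If $K\ge2$, Proposition 1 with $m=K-2$ allows at most $2K-2$ zeros, so $K+1$ samples suffice by Lemma 2. Under (10), Proposition 2 and Lemma 2 give two different positive streams with the same $K$ samples. ∎

For example, let $p=0$ and let $\gamma=a/b\neq0$ be real, as for the Fresnel and fractional Fourier transforms. Then $\Theta=|\gamma|T^2/2$, and $N(K)=K+1$ whenever

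$$K\ge\max\Big\{500\,|\gamma|T^2,\ \frac{40}{|\gamma|T^2}\Big\}.$$

One may then sample with step $\Delta=T/K$, where [3] uses $\Delta\le T/(2K)$. We have not optimized the constants.

Theorem 1 asserts uniqueness and does not supply an annihilating filter. For positive weights, one further sample turns recovery into a convex feasibility problem. The proof uses a nonnegative certificate, a device familiar from moment problems [12].

**Theorem 2 (Convex Recovery).** *Let $P$ be nonconstant, $K\ge1000\,\Theta$, $N\ge K+2$ and $T<N\Delta$. Then a stream (1) with nonnegative weights is the only finite nonnegative measure on $[0,T]$ with its samples (2). No separation between the impulses is required.*

*Proof.* Let $x_1,\dots,x_K$ be distinct points containing the support. The functions $\operatorname{Im}(re^{-\jmath P})$ with $\deg r\le K$ form a real space of dimension $2K+2$. Imposing $2K+1$ linear conditions, we find a nonzero member

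$$G(x)=(1-x)\prod\nolimits_k(x-x_k)^2\,G_1(x),$$

with $G_1$ real analytic. By Proposition 1 with $m=K$, the function $G_1$ has at most one zero $x_0$ in $[-1,1]$, and any such zero is simple.

Multiply $G$ by $\pm1$ or by $\pm(x-x_0)$. This yields a function $G_+=\operatorname{Im}(r_+e^{-\jmath P})$ that is nonnegative on $[-1,1]$ and has at most $K+2$ distinct zeros there, with $\deg r_+\le K+1$.

For a real measure $s'$, the integral

$$\int G_+w\,ds'=-\operatorname{Im}\int r_+^*e^{\jmath P}w\,ds'$$

is determined by the moments (4). It vanishes for $s'=s$. A nonnegative $s'$ with the same samples as $s$ is therefore carried by the zeros of $G_+$. Then $s-s'$ has at most $K+2$ atoms and $K+2$ vanishing moments (4), so it is zero. ∎

### 3.4. Limits of the Improvement

The requirement that $K$ be at least a constant multiple of $\Theta$ cannot be dropped. The next result holds for every $K$.

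**Theorem 3 (Strong Chirps).** *For real weights, nonconstant $P$ and every $K\ge1$,*

$$\min\Big\{2K,\frac\Theta\pi\Big\}\le N(K)\le\frac{4K+2+\Theta/\pi}3 .$$

*In particular, $N(K)=2K$ if $\Theta\ge2\pi K$, and $N(K)<2K$ if $\Theta<2\pi(K-1)$.*

*Proof.* The number of solutions of $P(x)\equiv c\pmod\pi$ in $[-1,1]$ has mean $\Theta/\pi$ over $c\in[0,\pi)$. If $N<\min\{2K,\Theta/\pi\}$, some $c$ has at least $N+1$ solutions. Let $r$ be $e^{\jmath c}$ times a real polynomial of degree $2K-N-1$ that vanishes at that many other points of $[-1,1]$. Then $F_r$ has at least $2K$ zeros, so $N$ samples fail.

Conversely, suppose that $N$ samples fail. Take $r$ from Lemma 2 and put $m=2K-N-1$. Divide out the $k$ real roots of $r$, counted with multiplicity, to obtain $r_1$. The smooth function $\theta=\arg r_1-P$ takes values in $\pi\mathbb Z$ at $2K-k$ or more points of $[-1,1]$.

Its derivative $W_{r_1}/(2\jmath|r_1|^2)$ has at most $2(m-k)+1$ zeros. Its total variation is at most $\pi(m-k)+\Theta$, since each root contributes at most $\pi$. Each gap between consecutive points either contains a zero of $\theta'$ or carries variation at least $\pi$. Thus

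$$2K-k-1\le3(m-k)+1+\Theta/\pi .$$

This gives $3N\le4K-1+\Theta/\pi$ for every failing $N$, and the upper bound follows. ∎

The saving is also fragile under noise. The next example adapts a binomial construction of a type known in the Fourier case (see, for example, [13]).

**Theorem 4 (Instability).** *Let $a,b,p$ be real, $0<\varepsilon<1$ and $T/\Delta\le(1-\varepsilon)(2K-1)$. Put $\kappa=\cos(\pi\varepsilon/2)$. There are two streams of $K$ positive impulses, each of total mass one, whose $2K$ locations are at least $T/(2K-1)$ apart and whose samples satisfy*

$$|y_1(n\Delta)-y_2(n\Delta)|\le\frac{4|K_b|}\Delta\,e^{\Theta/\kappa^2}\kappa^{2K-1}\qquad\text{for all }n\in\mathbb Z.$$

*Proof.* Let $m=2K-1$. Place the weight $2^{1-m}\binom ml$ at $x=-1+2l/m$ for $0\le l\le m$. The even $l$ form one stream and the odd $l$ form the other. Their difference $\nu$ satisfies

$$\Big|\int e^{\jmath\lambda x}d\nu\Big|=2\,|\sin(\lambda/m)|^m,\qquad\lambda\in\mathbb C.$$

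The function $\operatorname{sinc}(t/\Delta-n)$ is an average of unimodular multiples of $e^{\jmath\lambda x}$ over real $\lambda$ with $|\lambda|\le\pi T/(2\Delta)$. For such $\lambda$ and any complex $h$,

$$|\sin(\lambda/m+h)|\le\kappa\cosh|h|+\sinh|h|\le\kappa e^{|h|/\kappa}.$$

Finally, $e^{\jmath P(x)}=\mathbb E\,e^{\jmath(\beta+cZ)x}$, where $Z$ is standard normal and $c^2=-2\jmath\alpha$. Taking $h=(\beta+cZ)/m$, the integral in (2) for $\nu$ has modulus at most

$$2\kappa^m\,\mathbb E\,e^{(|\beta|+|c||Z|)/\kappa}\le4\kappa^me^{|\beta|/\kappa+|\alpha|/\kappa^2}\le4\kappa^me^{\Theta/\kappa^2}.\qquad∎$$

**Remark (The Periodized Model).** The derivation in [3] passes through a series expansion, which in effect periodizes the stream. The data are then the $N=2f_c+1$ numbers $\sum_k\mu_ke^{\jmath\mathcal Q(t_k)}z_k^l$, $|l|\le f_c$, where $z=e^{-2\pi\jmath t/T}$ and $t_k\in[0,T)$. We do not determine the exact count for this variant. A chirp still saves a constant factor: *if $\alpha\ne0$, then any $N>(8K-3+\Theta/\pi)/5$ suffices for real weights.*

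To see this, repeat Lemma 2 with the nodes $z_k$. Now $\Pi'(z_k)$ is a real multiple of $z_k^{K-1}$ times a common constant. So failure gives $r\neq0$ of degree at most $m=2K-N-1$ such that $z^{-m/2}r(z)e^{-\jmath P}$ is real at $2K$ points.

Roots of $r$ on the unit circle contribute real factors, up to constants. Removing one lowers $m$ by one and the number of points by at most one, so it is enough to treat the case without such roots. Each factor $z^{-1/2}(z-z_i)$ or $z^{-1/2}$ then has a monotone argument of variation $\pi$. The total phase $\theta$ thus has variation at most $\pi m+\Theta$.

The function $|r|^4\theta''$ is a trigonometric polynomial of degree at most $2m$. It is nonzero because $\theta''$ has nonzero mean. By Rolle's theorem, $\theta'$ has at most $4m+1$ zeros. Counting gaps as in Theorem 3 gives $2K-1\le5m+1+\Theta/\pi$, that is, $N\le(8K-3+\Theta/\pi)/5$.

## 4. CONCLUSION

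For real weights, the members of the SAFT family do not share one optimal sampling condition. With the ideal low-pass kernel, a fixed interval and a fixed chirp, the least number of samples is exactly $K+1$ for all large $K$, against $2K$ in the Fourier domain. One more sample makes the recovery of positive streams a convex problem. The gain concerns exact data, and it vanishes when the phase variation reaches $2\pi K$. We leave open the best constant in the condition $K\ge1000\,\Theta$ and the exact count in the periodized model.

## 5. REFERENCES

[1] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, pp. 1417–1428, 2002.

[2] A. Bhandari and P. Marziliano, "Sampling and reconstruction of sparse signals in fractional Fourier domain," *IEEE Signal Process. Lett.*, vol. 17, no. 3, pp. 221–224, 2010.

[3] A. Bhandari and Y. C. Eldar, "A Swiss Army knife for finite rate of innovation sampling theory," in *Proc. IEEE ICASSP*, 2016.

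[4] A. Bhandari and Y. C. Eldar, "Sampling and super-resolution of sparse signals beyond the Fourier domain," arXiv:1806.01478, 2018.

[5] V. Pavlíček and A. Bhandari, "Sparse sampling in fractional Fourier domain: Recovery guarantees and Cramér–Rao bounds," arXiv:2404.18850, 2024.

[6] T. Michaeli and Y. C. Eldar, "Xampling at the rate of innovation," arXiv:1105.3326, 2011.

[7] F. Wielonsky, "A Rolle's theorem for real exponential polynomials in the complex domain," *J. Math. Pures Appl.*, vol. 80, 2001.

[8] T. Claeys and F. Wielonsky, "On sequences of rational interpolants of the exponential function with unbounded interpolation points," *J. Approx. Theory*, vol. 171, 2013. arXiv:1112.2887.

[9] E. C. Titchmarsh, *The Theory of Functions*, 2nd ed., Oxford University Press, 1939.

[10] P. J. Forrester and N. S. Witte, "Application of the τ-function theory of Painlevé equations to random matrices: PIV, PII and the GUE," *Comm. Math. Phys.*, vol. 219, 2001. arXiv:math-ph/0103025.

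[11] D. Masoero and P. Roffelsen, "Roots of generalised Hermite polynomials when both parameters are large," *Nonlinearity*, vol. 34, 2021.

[12] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, 2012.

[13] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. ACM STOC*, 2015.
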